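# A short proof of the strong law for L-estimators of expected order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the plug-in estimator of the expected $j$-th order statistic in a sample of size $m$. Lando and Benjrada (2025) showed that, for suitable ranks, it converges almost surely even when the parent distribution has no finite mean. We give an elementary proof of their theorem. An order statistic is bounded by a product with one factor for each observation, and the plug-in expectation of this product is a power of a sample mean. The ordinary strong law and Fatou's lemma then give the result, without truncation, limit theorems for L-statistics, or the theory of regular variation. The argument needs only one fractional moment for each tail, and this condition is also necessary.

*Keywords:* Fractional moments, Heavy tails, L-estimator, Strong law of large numbers

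## 1. Introduction

A basic question about a plug-in estimator is whether it remains consistent under heavy tails. Given a cumulative distribution function (CDF) $F$, let $\mu_{j:m}(F)$ be the expectation of the $j$-th smallest of $m$ independent observations from $F$. This quantity can be finite when $F$ has no mean, and it is naturally estimated by replacing $F$ with the empirical CDF. Lando and Benjrada (2025) use the resulting L-estimators to construct tests for convex-ordered families, such as the distributions with monotone hazard rate or odds rate. Under heavy tails, the consistency of their tests rests on their Theorem 1, a strong law of large numbers for distributions in a Fréchet domain of attraction. This is the theorem that we prove here.

Strong laws for L-statistics have a large literature; see Wellner (1977), Van Zwet (1980), Mason (1982), Norvaiša (1994) and Zähle (2014). These works treat broad classes of weights, with tools such as weighted Glivenko–Cantelli theorems or laws of large numbers in function spaces. For the estimators considered here, the finite-mean case follows from Van Zwet's theorem, which is also the route taken by Lando and Tedesco (2026). In the infinite-mean case, Lando and Benjrada (2025) split a quantile integral into three parts, bound the beta weights near the endpoints, and apply a theorem of Mason (1982) to each tail. They check Mason's hypotheses by means of inversion and integration theorems for regularly varying functions.

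We replace these steps with one pointwise inequality, which handles the centre and both tails together. Two earlier ideas are involved. Papadatos (2018, proof of Theorem 1) bounds a power of a nonnegative order statistic by a product of observations, in order to obtain moment inequalities. Aaronson et al. (1996) use domination by an integrable product as a hypothesis in their strong law for U-statistics of ergodic sequences. Our observation is that the first idea supplies a domination of the second kind, after which the theorem takes a few lines. No result from either paper is assumed. We claim no novelty for the moment condition itself: fractional moments appear in Mason's criteria, and Sen (1959) had already used them to show that expected order statistics are finite.

Section 2 fixes the notation and lists the standard facts that we use. Section 3 states the inequality, the strong law that it yields, and the theorem of Lando and Benjrada. It ends with a converse, which is not needed for the theorem but shows that the argument loses nothing. All proofs are given in Appendix A.

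## 2. Preliminaries

### 2.1. Notations

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and we use "increasing" in the weak sense. Let $X,X_1,X_2,\ldots$ be independent random variables with a common CDF $F$, not necessarily continuous. The empirical CDF of $X_1,\ldots,X_n$ is $\mathbb F_n$, and their order statistics are $X_{1:n}\le\cdots\le X_{n:n}$. The integers $1\le j\le m$ are fixed throughout, and
$$k=m-j+1 .$$
Let $h(x_1,\ldots,x_m)$ be the $j$-th smallest of $x_1,\ldots,x_m$, which is also the $k$-th largest. The function $h$ is continuous, and it is increasing in each argument.

### 2.2. Some properties of quantiles and extremes

The quantile function of a CDF $H$ is $H^{-1}(u)=\inf\{x:H(x)\ge u\}$, for $u\in(0,1)$. Besides Kolmogorov's strong law and Fatou's lemma, we use the following two facts (van der Vaart, 1998, Section 21.1).

- **(Q1)** If $U$ is uniform on $(0,1)$, then $H^{-1}(U)$ has CDF $H$.
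- **(Q2)** If $H_n\to H$ weakly, then $H_n^{-1}(u)\to H^{-1}(u)$ at every continuity point of $H^{-1}$, hence for all but countably many $u$.

Let $\Phi_\alpha(x)=\exp(-x^{-\alpha})$, $x>0$, be the Fréchet CDF with parameter $\alpha>0$.

**Definition 1.** We write $F\in\mathcal D^+(\Phi_\alpha)$ if $(X_{n:n}-b_n)/a_n$ has limit distribution $\Phi_\alpha$ for some constants $a_n>0$ and $b_n$. We write $F\in\mathcal D^-(\Phi_\beta)$ if the CDF of $-X$ belongs to $\mathcal D^+(\Phi_\beta)$.

These are the maximum and minimum domains of attraction, which describe the right and the left tail, respectively.

## 3. Convergence of the estimated expected order statistics

For a CDF $H$, let
$$\mu_{j:m}(H)=\mathbb E\,h(Y_1,\ldots,Y_m),$$
where $Y_1,\ldots,Y_m$ are independent with CDF $H$, whenever the expectation exists. The variable $h(Y_1,\ldots,Y_m)$ has CDF $B\circ H$, where $B$ is the beta CDF with parameters $j$ and $k$. Hence the plug-in estimator has two expressions:
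$$\mu_{j:m}(\mathbb F_n)=\sum_{i=1}^nX_{i:n}\Big(B\big(\tfrac in\big)-B\big(\tfrac{i-1}n\big)\Big)=\frac1{n^m}\sum_{i_1,\ldots,i_m=1}^n h(X_{i_1},\ldots,X_{i_m}).\tag{1}$$
The first is the L-estimator of Lando and Benjrada (2025). The second is the exact bootstrap mean of an order statistic (compare Hutson and Ernst, 2000). We take the second point of view, so the beta weights will not appear again.

Define the continuous function
$$w(x)=1+x_+^{1/k}+x_-^{1/j}.$$

**Lemma 1.** *For all real $x_1,\ldots,x_m$,*
$$|h(x_1,\ldots,x_m)|\le w(x_1)\cdots w(x_m).$$

When the arguments are drawn independently from $\mathbb F_n$, the right-hand side has expectation $\big(\frac1n\sum_{i=1}^nw(X_i)\big)^m$. Thus a single sample mean controls the estimator, and we obtain the following strong law.

**Proposition 1.** *If*
$$\mathbb E\big(X_+^{1/k}\big)<\infty\quad\text{and}\quad\mathbb E\big(X_-^{1/j}\big)<\infty,\tag{2}$$
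*then $\mu_{j:m}(F)$ is finite and $\mu_{j:m}(\mathbb F_n)\to\mu_{j:m}(F)$ almost surely.*

It remains to deduce (2) from the tail assumptions. The next lemma is a textbook fact (see de Haan and Ferreira, 2006, Chapter 1). To keep the argument self-contained, we derive it directly from Definition 1.

**Lemma 2.** *If $F\in\mathcal D^+(\Phi_\alpha)$, then $\mathbb E(X_+^r)<\infty$ for every $r\in(0,1]$ with $r<\alpha$.*

**Theorem 1** (Lando and Benjrada, 2025, Theorem 1). *In each of the following cases, $\mu_{j:m}(F)$ is finite and $\mu_{j:m}(\mathbb F_n)\to\mu_{j:m}(F)$ almost surely as $n\to\infty$:*

1. *$F\in\mathcal D^+(\Phi_\alpha)$, $X_-$ is integrable, and $j<m+1-1/\alpha$;*
2. *$F\in\mathcal D^-(\Phi_\beta)$, $X_+$ is integrable, and $j>1/\beta$;*
3. *$F$ belongs to both $\mathcal D^+(\Phi_\alpha)$ and $\mathcal D^-(\Phi_\beta)$, and $1/\beta<j<m+1-1/\alpha$.*

The original statement also assumes $\mathbb E|X|=\infty$, the finite-mean case being treated separately. This distinction is unnecessary here, because a finite mean implies (2) for all $j$ and $m$. Moreover, Proposition 1 requires no regularity of the tails. In fact, it covers every distribution for which the estimator has a finite almost sure limit, as the following converse shows. See Mason (1982) and Norvaiša (1994) for earlier necessary conditions of this kind.

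**Proposition 2.** *If (2) fails, then $\limsup_{n\to\infty}|\mu_{j:m}(\mathbb F_n)|=\infty$ almost surely.*

For example, let $X\ge0$ and $1-F(x)\sim x^{-1/k}(\log x)^{-\gamma}$ as $x\to\infty$. Here $\alpha=1/k$, so $j=m+1-1/\alpha$ is the boundary rank excluded by Theorem 1. By Propositions 1 and 2, the estimator converges almost surely to $\mu_{j:m}(F)$ if $\gamma>1$, and it is almost surely unbounded if $\gamma\le1$.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $z=h(x_1,\ldots,x_m)$, and note that every factor $w(x_i)$ is at least 1. If $z\ge0$, at least $k$ of the $x_i$ satisfy $x_i\ge z$, and each of these has $w(x_i)\ge z^{1/k}$. If $z<0$, at least $j$ of them satisfy $x_i\le z$, and each of these has $w(x_i)\ge|z|^{1/j}$. In both cases the product is at least $|z|$. ∎

The next proof ends with the usual argument for dominated convergence with a varying dominating function (Pratt, 1960), which we write out.

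**Proof of Proposition 1.** By (2), $\int w\,dF<\infty$. Apply the strong law to $w(X_i)$, and to $\mathbf 1(X_i\le x)$ for each rational $x$. It shows that almost every realisation $(F_n)$ of the sequence $(\mathbb F_n)$ satisfies
$$F_n\to F\ \text{ weakly},\qquad\int w\,dF_n\to\int w\,dF .$$
Fix such a realisation. From now on, the only randomness comes from independent variables $U_1,\ldots,U_m$, uniform on $(0,1)$. Put
$$Z_n=h\big(F_n^{-1}(U_1),\ldots,F_n^{-1}(U_m)\big),\qquad W_n=\prod_{i=1}^mw\big(F_n^{-1}(U_i)\big),$$
and define $Z$ and $W$ in the same way from $F$. By (Q2) and the continuity of $h$ and $w$, we have $Z_n\to Z$ and $W_n\to W$ almost surely. By (Q1) and independence,
$$\mathbb EW_n=\Big(\int w\,dF_n\Big)^m\to\Big(\int w\,dF\Big)^m=\mathbb EW<\infty .$$
Lemma 1 gives $|Z_n|\le W_n$ and $|Z|\le W$. Hence $Z$ is integrable, and Fatou's lemma, applied to $W_n\pm Z_n\ge0$, yields
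$$\mathbb EW\pm\mathbb EZ\le\mathbb EW+\liminf_{n\to\infty}(\pm\mathbb EZ_n).$$
The two signs together give $\mathbb EZ_n\to\mathbb EZ$. By (Q1), this says that $\mu_{j:m}(F_n)\to\mu_{j:m}(F)$. ∎

**Proof of Lemma 2.** For $s>0$, let $q(s)=F^{-1}(e^{-1/s})$. Since $X_{n:n}$ has CDF $F(x)^n$, its quantile of order $e^{-1/c}$ is $q(cn)$, for every $c>0$. Therefore (Q2) gives
$$\frac{q(cn)-b_n}{a_n}\to\Phi_\alpha^{-1}(e^{-1/c})=c^{1/\alpha}.$$
For $i\ge 0$, put $t_i=q(2^i)$ and $d_i=t_{i+1}-t_i\ge0$. Taking $n=2^i$ and $c=1,2,4$, we find that $d_i>0$ for large $i$, and that
$$\frac{d_{i+1}}{d_i}\to\frac{4^{1/\alpha}-2^{1/\alpha}}{2^{1/\alpha}-1}=2^{1/\alpha}.$$
In particular $t_i\to\infty$, so telescoping gives $X_+\le|t_0|+\sum_{i\ge0}d_i\mathbf 1(X>t_i)$. Now $P(X>t_i)\le1-\exp(-2^{-i})\le2^{-i}$, and $x\mapsto x^r$ is subadditive on $[0,\infty)$. Hence
$$\mathbb E(X_+^r)\le|t_0|^r+\sum_{i\ge0}2^{-i}d_i^{\,r}.$$
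The series converges by the ratio test, because $2^{r/\alpha-1}<1$. ∎

**Proof of Theorem 1.** The inequality $j<m+1-1/\alpha$ is equivalent to $1/k<\alpha$. So in cases 1 and 3, Lemma 2 gives $\mathbb E(X_+^{1/k})<\infty$. In case 2, the same conclusion follows from $X_+^{1/k}\le1+X_+$.

Similarly, $j>1/\beta$ is equivalent to $1/j<\beta$. So in cases 2 and 3, Lemma 2 applied to $-X$ gives $\mathbb E(X_-^{1/j})<\infty$. In case 1, this follows from $X_-^{1/j}\le1+X_-$.

Thus (2) holds in every case, and Proposition 1 applies. ∎

The proof of the theorem is now complete. What follows concerns only the converse. There we condition on all observations but the last, to rule out cancellation between the two tails.

**Proof of Proposition 2.** Replacing $X$ with $-X$ and exchanging $j$ with $k$ only changes the sign of the estimator, so we may assume that $\mathbb E(X_+^{1/k})=\infty$. Choose $t$ with $F(t)>1/2$. For $n\ge2$, let $A_n$ be the event that at least $n/2$ of $X_1,\ldots,X_{n-1}$ are at most $t$. By the strong law, almost surely $A_n$ occurs for all large $n$.

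Let $S_n(s)$ be the last expression in (1) with $X_n$ replaced by $s$. Each of its terms is increasing in $s$. Consider the terms in which $i_1=\cdots=i_k=n$, while the other $j-1$ indices are smaller than $n$ and select observations that are at most $t$. On $A_n$ there are at least $(n/2)^{j-1}$ such terms, and in each of them $h$ equals $s$ whenever $s\ge t$. Therefore, on $A_n$,
$$S_n(s)-S_n(t)\ge2^{1-j}n^{-k}(s-t),\qquad s\ge t.\tag{3}$$

Fix a positive integer $M$, and let $p_n=P(X>t+2^jMn^k)$. Then $p_n<1/2<F(t)$. Also $\sum_np_n=\infty$, because $(X-t)_+^{1/k}$ is not integrable. On $A_n$ there are two possibilities, determined by $X_1,\ldots,X_{n-1}$.

- If $S_n(t)<-M$, then $X_n\le t$ implies $S_n(X_n)<-M$, by monotonicity.
- If $S_n(t)\ge-M$, then $X_n>t+2^jMn^k$ implies $S_n(X_n)>M$, by (3).

Consequently, the event $C_n=A_n\cap\{|\mu_{j:m}(\mathbb F_n)|\le M\}$ satisfies $P(C_n\mid X_1,\ldots,X_{n-1})\le1-p_n$. By successive conditioning, for every $N\ge2$,
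$$P\Big(\bigcap_{n\ge N}C_n\Big)\le\prod_{n\ge N}(1-p_n)=0 .$$
Taking the union over $M$ and $N$, we conclude that the sequence $\mu_{j:m}(\mathbb F_n)$ is bounded with probability zero. ∎
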